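# Lower Bounds on the Convergence Rate of an LSTD Actor-Critic Method Whose Critic Weights All Past Samples Equally

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the actor can converge in the least squares actor-critic method that Moazzez Estanjini et al. proposed for maximizing reachability probabilities in a finite Markov Decision Process. The critic of this method has step-size $1/k$. We allow any non-increasing actor step-sizes that are square summable but not summable, and we bound the cumulative squared distance $L_K$ of the iterates before time $K$ from a nondegenerate equilibrium. For deterministic step-sizes, $\limsup L_K/\ln^2K$ is at least an explicit positive constant, both almost surely and in conditional mean. The constant in the mean bound is optimal at a stable equilibrium with one parameter. With two parameters and a Jacobian with non-real eigenvalues of argument $\pm\phi$, almost every run that converges to the equilibrium has $L_K\ge K^{|\sin\phi|-o(1)}$, even with adaptive step-sizes. This exponent is optimal when the equilibrium is stable. For each trace parameter in $(0,1)$, reachability problems with 15 states bring it arbitrarily close to one. A critic that slowly forgets restores logarithmic growth near a stable equilibrium.

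**Index Terms.** Markov Decision Processes, actor-critic methods, least squares temporal difference learning, stochastic approximation, lower bounds.

## I. Introduction

Many motion planning tasks under uncertainty reduce to a Maximal Reachability Probability (MRP) problem on a Markov Decision Process (MDP): reach a goal before entering an unsafe state, with the largest possible probability. On large state spaces one often searches a small parametric family of Randomized Stationary Policies (RSPs) with an actor-critic method [2].

Moazzez Estanjini, Ding, Lahijanian, Wang, Belta and Paschalidis [1] converted the MRP problem into a Stochastic Shortest Path (SSP) problem. They then paired the actor of [2] with a concurrently updated Least Squares Temporal Difference (LSTD) critic [3], [4]. Their motivation was that LSTD evaluates a fixed policy at the optimal rate [5]. The critic step-size is $\gamma_k=1/k$, the actor step-size satisfies $\beta_k/\gamma_k\to0$, and the convergence theorem gives no rate.

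We ask what rate could be added to that theorem if the condition $\beta_k/\gamma_k\to0$ were dropped and the remaining conditions on $\beta_k$ were kept. We measure performance by the cumulative squared error $L_K$ of the actor at a nondegenerate equilibrium. For a well-tuned stochastic approximation this quantity grows like $\ln K$ [6]. Our results are as follows.

1. No deterministic step-size sequence achieves growth of smaller order than $\ln^2K$. We find the best constant for a stable equilibrium with one parameter. The deterministic sequences allowed in [1] give no polynomial rate of convergence at all.
2. Suppose there are two parameters, as in the robot example of [1], and the Jacobian of the mean update has non-real eigenvalues of argument $\pm\phi$. Then $L_K\ge K^{|\sin\phi|-o(1)}$ on runs that converge to the equilibrium, even for adaptive step-sizes. The exponent is attained when the equilibrium is stable.
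3. Both losses are caused by the equal weighting of past samples. With critic step-size $\nu/(k+\nu-1)$ and a large constant $\nu$, the actor can attain the usual $1/k$ rate near a stable equilibrium.

Rate analyses of coupled recursions and of actor-critic methods, such as [7]–[9], give limit theorems or upper bounds for prescribed step-sizes. The closest work we know concerns gradient methods with memory. An actor driven by averaged past gradients is a heavy ball with vanishing friction [10]. Gadat, Panloup and Saadane [11] study its stochastic version. For quadratic objectives, equal weights and step-sizes $k^{-b}$ with $b<1$, their results give a mean squared error of $O(k^{-b})$, and they note that this family does not reach $1/k$. Their $1/k$ limit theorem requires, in our notation, $\nu>1$. Ochoa, Abdelgalil and Poveda [12] show that Nesterov's differential equation can be unstable for non-conservative fields. These results treat particular gain schedules. Ours cover all schedules in the class above, identify the optimal constant or exponent, and apply to the nonlinear algorithm with Markov noise.

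The lower bounds rest on two quantities that an actor step leaves unchanged, whatever its length: a phase-space area and an angular momentum. Both have appeared in the study of momentum methods, the first in symplectic analyses such as [13] and the second in Ryu's construction of long Nesterov trajectories [14]. We combine them with the completion of squares that underlies Hardy's inequality. Our example adapts the two-step MDP with which Nota and Thomas [15] showed that a discounted actor update need not be a gradient.

Sec. II sets up the problem, and Sec. III states the algorithm and the theorems. Sec. IV analyzes a linear model, Sec. V constructs the reachability example, and Sec. VI concludes. The theorems are proved in the Appendix.

**Notation.** A prime denotes transposition without conjugation, a bar over a complex quantity denotes conjugation, and $\mathrm i=\sqrt{-1}$. Vector norms are Euclidean. We write $\Delta y_k=y_{k+1}-y_k$ and $\mathbf E[Y;\mathcal E]=\mathbf E[Y1_{\mathcal E}]$. The letter $C$ denotes a constant that may change between occurrences. In statements that hold with probability one (w.p.1), constants may depend on the sample path.

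## II. Problem Formulation

Consider a finite MDP with states $x$, actions $u$ and one-step cost $g(x,u)$. In the SSP problem built in [1], the cost is $1$ at unsafe states and $0$ elsewhere. The simulation returns to the initial state $x^0$ after an unsafe state and after the termination state $x^*$. The theorems of Sec. III do not need this special structure.

Let $\mu_\theta(u|x)$, $\theta\in\mathbb R^n$, be a family of RSPs. For a feasible pair $\omega=(x,u)$, let $\psi_\theta(\omega)=\nabla_\theta\ln\mu_\theta(u|x)$. Let $P_\theta$ be the transition operator of the chain of feasible pairs.

**Assumption A.** The probability $\mu_\theta(u|x)$ is positive for feasible $u$, zero otherwise, and three times continuously differentiable in $\theta$. The features $\psi_\theta$ are uniformly bounded. The chain $P_\theta$ is irreducible and aperiodic.

Let $\eta_\theta$ be the stationary distribution. Fix a trace parameter $\lambda\in[0,1)$ and define
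$$
Q_\theta=\sum_{j\ge0}\lambda^jP_\theta^jg,\qquad h(\theta)=\sum_\omega\eta_\theta(\omega)\psi_\theta(\omega)Q_\theta(\omega).
$$
Once the critic has converged, the mean direction of the actor is $-h(\theta)$. The equilibria of the method are thus the zeros of $h$. Given such a zero $\theta^*$, let $H$ be the Jacobian of $h$ at $\theta^*$, and let
$$
F=\sum_\omega\eta_{\theta^*}(\omega)\psi_{\theta^*}(\omega)\psi_{\theta^*}(\omega)',\qquad
\Sigma=\lim_{K\to\infty}\frac1K\operatorname{Cov}\Big(\sum_{k\le K}g(\omega_k)\sum_{j\le k}\lambda^{k-j}\psi_{\theta^*}(\omega_j)\Big),
$$
where the covariance is taken under the fixed policy $\mu_{\theta^*}$.

**Assumption B.** The equilibrium $\theta^*$ is *nondegenerate*: $H$, $F$ and $\Sigma$ are nonsingular.

Both assumptions are in force throughout. We call $\theta^*$ *stable* if every eigenvalue of $H$ has positive real part. For the actor iterates $\theta_k$, define
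$$
L_K=\sum_{k<K}\|\theta_k-\theta^*\|^2,\qquad \mathcal C=\{\theta_k\to\theta^*\}.
$$

## III. Convergence Rate of the Actor-Critic Algorithm Using LSTD

### A. The Algorithm

At time $k\ge1$, the next pair $\omega_{k+1}$ is drawn from $P_{\theta_k}(\omega_k,\cdot)$.

**Initialization:** $z_0$, $b_1$, $A_1$ and $r_1$ are zero, and $\theta_1$ and $\omega_1$ are given.

**Critic:**
$$
\begin{aligned}
z_k&=\lambda z_{k-1}+\psi_{\theta_k}(\omega_k),\\
b_{k+1}&=b_k+\gamma_k\big[g(\omega_k)z_k-b_k\big],\\
A_{k+1}&=A_k+\gamma_k\big[z_k\big(\psi_{\theta_k}(\omega_{k+1})-\psi_{\theta_k}(\omega_k)\big)'-A_k\big],\\
r_{k+1}&=-A_k^{-1}b_k\quad(\text{zero if $A_k$ is singular}).
\end{aligned}\tag{1}
$$

**Actor:**
$$
\theta_{k+1}=\theta_k-\beta_k\Gamma(r_k)\,\psi_{\theta_k}(\omega_{k+1})\psi_{\theta_k}(\omega_{k+1})'r_k,\tag{2}
$$
where $\Gamma(r)=\min\{1,D/\|r\|\}$ and $D>0$.

With $\gamma_k=1/k$ this is the algorithm of [1], with one index corrected. As printed there, the trace used at time $k$ omits the feature of time $k$. At a fixed parameter, $A_k$ would then average terms of mean zero and tend to the zero matrix. We use the standard indexing of LSTD [4]. None of our proofs relies on the convergence theorem of [1].

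Let $\mathcal F_k$ be generated by $\omega_1,\dots,\omega_k$. All events below are determined by the sample path. We call $\{\beta_k\}$ *admissible* if $\beta_k$ is $\mathcal F_k$-measurable and, w.p.1,
$$
\beta_k\ge\beta_{k+1}>0,\qquad\sum_k\beta_k=\infty,\qquad\sum_k\beta_k^2<\infty.
$$
The sequences in [1] are the deterministic admissible sequences with $k\beta_k\to0$.

### B. Lower Bounds

**Theorem III.1 [Any number of parameters].** *Let $\gamma_k=1/k$, and let $\{\beta_k\}$ be deterministic and admissible. Let $v\in\mathbb C^n$ be a unit vector with $v'H=\zeta v'$, and put $\sigma^2=v'\Sigma\bar v$.*

*(a) For every event $\mathcal E$ of positive probability,*
$$
\limsup_{K\to\infty}\frac{\mathbf E[L_K\mid\mathcal E]}{\ln^2K}\ \ge\ \frac{\sigma^2}{4|\zeta|^2}.
$$
*The same lower bound holds w.p.1 for $\limsup_K L_K/\ln^2K$.*

*(b) If $\zeta$ is not real, then $\limsup_K\ln L_K/\ln K>0$ w.p.1.*

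*(c) If $k\beta_k\to0$, then w.p.1, $\limsup_k k^\epsilon\|\theta_k-\theta^*\|=\infty$ for every $\epsilon>0$.*

Since $\mathcal E$ is arbitrary, the bound in (a) cannot be avoided by discarding unlucky runs.

**Theorem III.2 [Two parameters].** *Let $n=2$, and let $H$ have eigenvalues $|\zeta|e^{\pm\mathrm i\phi}$ with $0<\phi<\pi$. Let $\gamma_k=1/k$, and let $\{\beta_k\}$ be admissible, possibly adaptive. Then w.p.1 on $\mathcal C$,*
$$
\liminf_{K\to\infty}\frac{\ln L_K}{\ln K}\ \ge\ \sin\phi .
$$

### C. Matching Upper Bounds

The next theorem is proved by standard stochastic approximation arguments. Part (b) has a counterpart for gradient fields in [11].

**Theorem III.3 [Attainable rates].** *Let $\gamma_k=\nu/(k+\nu-1)$ and $\beta_k=c/\max\{k,k_0\}$, where $\nu\ge1$ and $c>0$. Let $-\rho$ be the largest real part of a root $t$ of*
$$
t^2+\nu t+\nu c\zeta=0,\tag{3}
$$
*as $\zeta$ ranges over the eigenvalues of $H$. Suppose that $\rho>0$.*

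*(a) $\mathbf P(\mathcal C)\to1$ as $\theta_1\to\theta^*$ and $k_0\to\infty$. For any $\theta_1$ and $k_0$, w.p.1 on $\mathcal C$,*
$$\|\theta_k-\theta^*\|^2\le k^{-\min\{2\rho,1\}+o(1)}.$$

*In each of the following two cases, there are events $\mathcal C_N$ that increase to $\mathcal C$, up to a null set, and have the stated property.*

*(b) If $\rho>1/2$, then $\mathbf E[\|\theta_k-\theta^*\|^2;\mathcal C_N]=O(1/k)$ for each $N$.*

*(c) If $n=1$, $H>0$, $\nu=1$ and $c=1/(2H)$, then $\mathbf E[L_K;\mathcal C_N]/\ln^2K\to\mathbf P(\mathcal C_N)\Sigma/(4H^2)$ for each $N$.*

Part (c) shows that the constant in the mean bound of Theorem III.1(a) is optimal.

For Theorem III.2 at a stable equilibrium, take $\nu=1$ and $c=\cos\phi/(2|\zeta|)$. Then $1-4c\zeta=-e^{\pm2\mathrm i\phi}$, so $2\rho=1-\sin\phi$. Hence $L_K=K^{\sin\phi+o(1)}$ on $\mathcal C$, and the exponent is optimal.

Finally, at any stable equilibrium, choose $c$ with $c\operatorname{Re}\zeta>1/2$ for all eigenvalues. As $\nu\to\infty$, one root of (3) tends to $-c\zeta$ and the real part of the other tends to $-\infty$. So part (b) applies for large $\nu$, and $\mathbf E[L_K;\mathcal C_N]=O(\ln K)$.

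## IV. A Linear Model and Its Conserved Quantities

When $\gamma_k=1/k$, the vector $(k-1)b_k$ is the plain sum of all past observations. Near $\theta^*$, the actor moves on average by about $-\beta_k/k$ times this sum. Projecting on a left eigenvector of $H$ suggests the model
$$
X_{k+1}=X_k-\alpha_kY_k,\qquad Y_{k+1}=Y_k+X_{k+1}+\chi_{k+1},\qquad k\ge m,\tag{4}
$$
with $\alpha_k=\zeta\beta_k/k$. The Appendix makes the connection rigorous. Here we analyze (4) itself, for arbitrary gains.

**Lemma IV.1.** *Let $\alpha_k$ be deterministic nonzero complex numbers, let $X_m=Y_m=0$, and let the $\chi_k$ be orthonormal random variables. Put $J_K=\sum_{m<k\le K}\mathbf E|X_k|^2$. Then*
$$J_K\ge\big(\tfrac14-o(1)\big)\ln^2K.$$
*If all the $\alpha_k$ have the same argument $\phi$, then also $J_K\ge K^{\sin^2\phi-o(1)}$.*

*Proof.* For $k>m$, put $p_k=\mathbf E|X_k|^2$, $q_k=\mathbf E|Y_k|^2/k>0$ and $c_k=\mathbf E[\bar X_{k+1}Y_k]$.

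The Gram determinant of two random variables is unchanged when a multiple of one is added to the other. Adding the orthogonal unit vector $\chi_{k+1}$ to the second variable increases the determinant by $p_{k+1}$. So $J_k$ is the Gram determinant of $(X_k,Y_k)$, and also of $(X_{k+1},Y_k)$:
$$
kp_{k+1}q_k=J_k+|c_k|^2.\tag{5}
$$
The triangle and Cauchy–Schwarz inequalities give $q_k\le(1+\sqrt{J_k})^2$. Also $J_{m+2}>0$. If $J_k$ were bounded, (5) would give $p_{k+1}\ge1/(Ck)$, a contradiction. Thus $J_k\to\infty$.

Let $\Lambda_k=J_k-q_k/2$. We have $(k+1)\Delta q_k=2\operatorname{Re}c_k+p_{k+1}+1-q_k$. Therefore, by (5),
$$
(k+1)\Delta\Lambda_k\ \ge\ \frac{J_k+|c_k|^2}{q_k}-|c_k|+\frac{q_k}2-\frac12\ \ge\ \frac{J_k}{q_k}+\frac{q_k}4-\frac12\ \ge\ \sqrt{J_k}-\frac12 .
$$
Put $I_K=\sum_{m<k<K}\sqrt{J_k}/(k+1)$. Summing gives $J_K\ge(1-o(1))I_K$. Hence $\Delta I_k\ge(1-o(1))\sqrt{I_k}/k$, and so $\Delta\sqrt{I_k}\ge(1-o(1))/(2k)$. This proves the first claim.

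For the second claim, $e^{\mathrm i\phi}\bar\alpha_k$ is real. The first update in (4) therefore preserves $\operatorname{Im}(e^{\mathrm i\phi}\mathbf E[\bar XY])$, and the second adds $p_{k+1}\sin\phi$ to it. Thus $\operatorname{Im}(e^{\mathrm i\phi}c_k)=J_k\sin\phi$. By (5),
$$\Delta J_k\ge \frac{J_k^2\sin^2\phi}{k(1+\sqrt{J_k})^2}=(\sin^2\phi-o(1))\frac{J_k}k,$$
which gives the claim. ∎

## V. Case Study

We construct an MRP problem whose best RSP is an equilibrium of the kind in Theorem III.2.

### A. The MDP and the RSP

Fix $\lambda\in(0,1)$ and $d\in(0,1]$, and let
$$S=\begin{pmatrix}d&1\\-1&d\end{pmatrix}.$$
One attempt to reach the goal proceeds as follows.

1. The state $x^0$ has a single action. The system stays there with probability $1/2$. Otherwise it moves to a uniformly chosen state $(i,j)\in\{1,2\}^2$.
2. At $(i,j)$, an action $u\in\{-1,1\}$ is drawn with probability proportional to $e^{u\theta^{(i)}}$. The next state is $(i,j,u)$.
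3. At $(i,j,u)$, an action $\tilde u\in\{-1,1\}$ is drawn with probability proportional to $e^{\tilde u\theta^{(j)}}$. The system enters the unsafe state with probability $\frac12+\frac14S_{ij}u\tilde u$, and the goal otherwise.

Here $\theta^{(1)},\theta^{(2)}$ are the components of $\theta$. As in [1], the unsafe state costs $1$, and both it and the goal are followed by $x^0$. There are 15 states, the RSP is a Boltzmann policy, and Assumption A holds.

With $\tau_i=\tanh\theta^{(i)}$, the reachability probability is
$$
R(\theta)=\tfrac12-\tfrac1{16}\tau'S\tau=\tfrac12-\tfrac d{16}\|\tau\|^2 .
$$
Its only stationary point is its maximizer $\theta^*=0$.

### B. The Mean Update

At a state that uses component $i$, the feature of action $u$ is $u-\tau_i$ times the $i$th unit vector. An attempt lasts five steps on average, and its duration does not depend on the actions. Later attempts therefore add to $Q_\theta(x,u)$ a function of $x$ alone, which contributes nothing to $h$. The cost of the current attempt arrives two steps after the first decision and one step after the second. Hence
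$$
h(\theta)=\tfrac1{80}\operatorname{diag}(1-\tau_1^2,\,1-\tau_2^2)\,(\lambda^2S+\lambda S')\,\tau .
$$
So $h(0)=0$, and $H$ has eigenvalues $\frac\lambda{80}\big((1+\lambda)d\pm\mathrm i(1-\lambda)\big)$. Also $F=I/5$.

To see that $\Sigma$ is nonsingular, suppose that $w'\Sigma w=0$ and $w_i\ne0$. At the fixed parameter $0$, equation (6) of the Appendix has no remainder. In the stationary regime it shows that $w'\sum_{k\le K}g(\omega_k)z_k$ is bounded by a deterministic constant. But with positive probability, the first $N$ attempts all visit $(i,i)$, choose $+1$ twice and fail. The sum then has absolute value at least $\lambda|w_i|N-C$, a contradiction for large $N$. Thus Assumption B holds, and $\theta^*$ is stable.

### C. Results

**Corollary V.1.** *In this example, put*
$$
\kappa=\frac{1-\lambda}{\sqrt{(1-\lambda)^2+(1+\lambda)^2d^2}} .
$$
*For $\gamma_k=1/k$ and every admissible $\{\beta_k\}$, w.p.1,*
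$$
\limsup_{k\to\infty}\,k^{1-\kappa+\epsilon}\big(R(0)-R(\theta_k)\big)=\infty\quad\text{for every }\epsilon>0.
$$
*Moreover, $\sum_{k<K}(R(0)-R(\theta_k))\ge K^{\kappa-o(1)}$ w.p.1 on $\mathcal C$.*

*Proof.* Outside $\mathcal C$, the gap $R(0)-R(\theta_k)$ does not tend to zero. On $\mathcal C$, it is asymptotic to $d\|\theta_k\|^2/16$, and Theorem III.2 applies with $\sin\phi=\kappa$. ∎

The single instance $d=1$ has $\kappa>(1-\lambda)/2$ for every $\lambda\in(0,1)$. For fixed $\lambda$, the exponent $\kappa$ tends to $1$ as $d\to0$. For example, take the value $\lambda=0.9$ used in [1], and $d=0.01$. No admissible step-size rule then makes the gap $O(k^{-0.02})$. On the same instance, a critic with large $\nu$ and a tuned actor make the gap at most $k^{-1+o(1)}$ on $\mathcal C$, by Theorem III.3.

## VI. Conclusion

Equal weighting of past samples makes LSTD efficient for a fixed policy, but it slows a concurrently updated actor. At a nondegenerate equilibrium, every deterministic admissible schedule loses at least a logarithmic factor. With two parameters and a stable Jacobian with non-real eigenvalues, the best growth exponent of the cumulative squared error on convergent runs is exactly $|\sin\phi|$.

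The bounds concern the policies that the algorithm executes, and not estimates computed from them afterwards. We have not determined the best exponent for three or more parameters, or the effect of adaptive step-sizes when all eigenvalues are real. Step-sizes that are not admissible are covered only in the linear model of Sec. IV.

## Appendix: Proofs of the Rate Bounds

We take $\theta^*=0$ and use two standard facts about a real martingale $M_k$ started at zero (see [16], [17]).

**(M1)** If its increments are bounded by constants $c_j$, then
$$\mathbf P\big(\max_{k\le K}|M_k|\ge t\big)\le2\exp\Big(-t^2\big/\,2\textstyle\sum_{j\le K}c_j^2\Big).$$
Hence $\mathbf EM_K^4\le C(\sum_{j\le K} c_j^2)^2$. If the $c_j$ are bounded, then $M_k=O(\sqrt{k\ln\ln k})$ w.p.1.

**(M2)** If it is square integrable, with predictable variation $\langle M\rangle_k$, then it converges w.p.1 on $\{\langle M\rangle_\infty<\infty\}$. Moreover, $M_k=O(1+\langle M\rangle_k^{2/3})$ w.p.1.

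Admissibility implies $\beta_k=o(k^{-1/2})$, $\sum_k\beta_k/k<\infty$ and $\sum_{j<k}\beta_j=o(\sqrt k)$.

### A. Expansion of the Recursion

In this subsection $\gamma_k=\nu/(k+\nu-1)$ with $\nu\ge1$, and $\{\beta_k\}$ is admissible. Put
$$
\hat\psi_{k+1}=\psi_{\theta_k}(\omega_{k+1}),\quad d_k=\beta_k\Gamma(r_k)r_k,\quad\delta_k=\beta_k-\beta_{k+1},\quad e_k=\|\theta_k\|+\|b_{k-1}\|+\|A_{k-1}+F\|.
$$
We always have $\|\Delta\theta_k\|\le C\|d_k\|\le C\beta_k$ and $\mathbf E[\hat\psi_{k+1}|\mathcal F_k]=0$. The next lemma uses the Poisson equation technique of [18].

**Lemma A.1.** *There are bounded adapted sequences $V_k,U_k$, bounded martingale differences $\xi_k,N_k$, and a constant $e^*>0$ with the following properties. All bounds and constants are deterministic and independent of $\theta_1$ and $\{\beta_k\}$.*

*(i) For all $k$,*
$$g(\omega_k)z_k=H\theta_k+\xi_{k+1}-\Delta V_k+O(\|\theta_k\|^2+\|d_k\|).\tag{6}$$

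*(ii) Let $W_k$ be one plus the largest norm of a partial sum, up to time $k$, of $\xi_{j+1}$, $N_{j+1}$ or $z_j\hat\psi_{j+1}'$. Then*
$$e_k\le\|\theta_k\|+\frac Ck\Big(W_k+\sum_{j<k}(\|\theta_j\|+\beta_j)\Big).\tag{7}$$

*(iii) If $e_k\le e^*$, then $\|d_k\|\le C\beta_k\|b_{k-1}\|$. If also $e_{k+1}\le e^*$, then $\vartheta_k=\theta_k-U_kd_k$ satisfies*
$$\Delta\vartheta_k=-\beta_kb_{k-1}-N_{k+1}d_k+O\big(\beta_k/k+(e_k\beta_k+\delta_k)\|b_{k-1}\|\big).\tag{8}$$

*Proof.* (i) Let $\hat h_\theta$ be the solution with $\eta_\theta$-mean zero of $\hat h_\theta-P_\theta\hat h_\theta=\psi_\theta Q_\theta-h(\theta)$. Both $h$ and $\hat h_\theta$ are twice continuously differentiable in $\theta$. Put $V_\theta(\omega,z)=\hat h_\theta(\omega)+\lambda Q_\theta(\omega)z$. Since $Q_\theta=g+\lambda P_\theta Q_\theta$,
$$
g(\omega_k)z_k=h(\theta_k)+V_{\theta_k}(\omega_k,z_{k-1})-\mathbf E[V_{\theta_k}(\omega_{k+1},z_k)|\mathcal F_k].
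$$
Let $[\theta]$ be the projection of $\theta$ on the unit ball. Define $V_k=V_{[\theta_k]}(\omega_k,z_{k-1})$, and let $\xi_{k+1}$ be $V_{[\theta_k]}(\omega_{k+1},z_k)$ minus its conditional mean. The trace is bounded, so (6) follows when $\|\theta_k\|\le1$. Otherwise (6) is trivial.

(ii) Let $\Psi$ solve $\Psi-P_0\Psi=\psi_0\psi_0'-F$. Put $U_k=(P_0\Psi)(\omega_k)$ and $N_{k+1}=\Psi(\omega_{k+1})-(P_{\theta_k}\Psi)(\omega_k)$. Then
$$
\hat\psi_{k+1}\hat\psi_{k+1}'=F+N_{k+1}-\Delta U_k+O(\|\theta_k\|).\tag{9}
$$
For $k\ge2$, the term averaged into $A_{k+1}$ in (1) equals
$$
-\hat\psi_k\hat\psi_k'-\lambda z_{k-1}\hat\psi_k'+z_k\hat\psi_{k+1}'+O(\|\theta_{k-1}\|+\|\theta_k\|).
$$
The term averaged into $b_{k+1}$ is $\xi_{k+1}-\Delta V_k+O(\|\theta_k\|+\beta_k)$. The averaging weights sum to one, are non-decreasing in the sample index, and are at most $\gamma_k$. Summation by parts gives (7).

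(iii) Choose $e^*$ so small that $e_k\le e^*$ implies $\|A_{k-1}^{-1}\|\le C$ and $\Gamma(r_k)=1$. Then $Fr_k=b_{k-1}+O(e_k\|b_{k-1}\|)$. If also $e_{k+1}\le e^*$, then $\Delta r_k=O(1/k)$. By (2) and (9),
$$\Delta\vartheta_k=-(F+N_{k+1}+O(\|\theta_k\|))d_k-U_{k+1}\Delta d_k.$$
Substituting $\Delta d_k=\beta_{k+1}\Delta r_k-\delta_kr_k$ gives (8). ∎

By (7) and (M1), $e_k\to0$ w.p.1 on $\mathcal C$. We also have, w.p.1 on $\mathcal C$,
$$
\|d_k\|\le k^{-3/2+o(1)}\quad\Longrightarrow\quad e_k\le k^{-1/2+o(1)}\ \text{ and }\ \Big\|\sum_{j\ge k}N_{j+1}d_j\Big\|\le k^{-1+o(1)}.\tag{10}
$$
The first conclusion follows from $\theta_k=-\sum_{j\ge k}\Delta\theta_j$ and (7). For the second, $\sum_jj^{1-\epsilon}N_{j+1}d_j$ converges for each $\epsilon>0$ by (M2), and we sum by parts.

**Lemma A.2.** *W.p.1 on $\mathcal C$, $\frac1k\sum_{j\le k}\xi_j\xi_j'\to\Sigma$. For each event $\mathcal E\subset\mathcal C$, $\mathbf E[\xi_k\xi_k';\mathcal E]\to\mathbf P(\mathcal E)\Sigma$.*

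*Proof.* At the fixed parameter $0$, equation (6) has no remainder, so $\Sigma$ is the stationary covariance of $\xi_k$. The chain is ergodic, and the trace forgets its initial value geometrically. So at this parameter,
$$\big\|\mathbf E[\xi_{k+l}\xi_{k+l}'|\mathcal F_k]-\Sigma\big\|\le\epsilon_l,$$
uniformly in the current pair and trace, where $\epsilon_l\to0$.

For the algorithm, this conditional expectation is a finite sum over continuations of length $l$. Along each of them the parameter has norm at most $\|\theta_k\|+Cl\beta_k$. By continuity, the bound holds on $\mathcal C$ with $\epsilon_l+o(1)$ as $k\to\infty$.

For the first claim, apply (M1) to $\xi_{k+l}\xi_{k+l}'-\mathbf E[\xi_{k+l}\xi_{k+l}'|\mathcal F_k]$ along each residue class modulo $l$. For the second, use $\mathbf P(\mathcal E|\mathcal F_k)\to1_{\mathcal E}$ and dominated convergence. In both cases, finish by letting $l\to\infty$. ∎

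**Lemma A.3.** *Let $\mathcal E\subset\mathcal C$, $v\in\mathbb C^n$, $\sigma^2=v'\Sigma\bar v$ and $\epsilon>0$. The following holds for all large $m$. Let $w_j$, $j>m$, be any finite family of deterministic complex vectors with $\sum_j\|w_j\|^2=1$. Let $Z=\sum_j(v'\xi_j)w_j$, and let $Z^\circ$ be $\mathcal F_m$-measurable. Then*
$$
\big|\mathbf E[\|Z\|^2;\mathcal E]-\sigma^2\mathbf P(\mathcal E)\big|\le\epsilon,\qquad \mathbf E[\|Z^\circ+Z\|^2;\mathcal E]\ge\sigma^2\mathbf P(\mathcal E)-2\epsilon .
$$

*Proof.* Let $\pi=\mathbf P(\mathcal E|\mathcal F_m)$, which tends to $1_{\mathcal E}$ in $L^2$. Applying (M1) to each coordinate, and then Minkowski's inequality, gives $\mathbf E[\|Z\|^4|\mathcal F_m]\le C$ in every dimension. By orthogonality,
$$\mathbf E[\pi\|Z\|^2]=\sum_j\|w_j\|^2\,\mathbf E[\pi|v'\xi_j|^2].$$
Replacing $\pi$ by $1_{\mathcal E}$ changes each side by $o(1)$, uniformly in the $w_j$. Lemma A.2 then gives the first claim.

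For the second, let $\mathcal D=\mathbf E[(\|Z^\circ+Z\|^2-\|Z\|^2)1_{\mathcal E}|\mathcal F_m]$. Since $\mathbf E[Z|\mathcal F_m]=0$, the Cauchy–Schwarz inequality gives
$$\mathcal D\ge\pi\|Z^\circ\|^2-C\|Z^\circ\|\sqrt{\pi(1-\pi)}\ge-C(1-\pi).$$
The fourth moment bound also gives $\mathcal D\ge-C\sqrt\pi$. Finally, $\mathbf E\min\{1-\pi,\sqrt\pi\}\to0$. ∎

### B. Two Pathwise Estimates

Until the proof of Theorem III.3, let $\gamma_k=1/k$. Define
$$
s_k=(k-1)b_k+V_k,\quad a_k=\beta_k/k,\quad t_k=a_k\|s_k\|^2,\quad T_K=\sum_{k<K}t_k,\quad B_K=\sum_{k<K}\beta_k .
$$
The increments of $s_k$ are bounded, and $b_{k-1}=(s_k+O(1))/k$. By Lemma A.1, w.p.1 on $\mathcal C$ and for large $k$,
$$
\Delta s_k=H\theta_k+\xi_{k+1}+O(\|\theta_k\|^2+\|d_k\|),\qquad\|d_k\|=O\big(a_k(1+\|s_k\|)\big),\tag{11}
$$
$$
\Delta\vartheta_k=-a_ks_k-N_{k+1}d_k+O\big(a_k+(e_ka_k+\delta_k/k)\|s_k\|\big).\tag{12}
$$
Summing (11) and using $L_k=o(k)$ gives
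$$
s_k=H\sum_{j<k}\theta_j+O\big(L_k+\sqrt{k\ln\ln k}\big),\qquad\|s_k\|^2=O\big(k(L_k+\ln\ln k)\big).\tag{13}
$$

**Lemma A.4.** *For each real $n\times n$ matrix $M$, w.p.1 on $\mathcal C$,*
$$
\theta_K'Ms_K=\sum_{k<K}\theta_k'MH\theta_k-\sum_{k<K}a_ks_k'Ms_k+O(1)+o(L_K+T_K).\tag{14}
$$
*In particular, taking $M=I$,*
$$
T_K=O(1+L_K+\|\theta_K\|\|s_K\|).\tag{15}
$$

For antisymmetric $M$, the sum in (14) that contains the step-sizes vanishes. This is the angular momentum balance.

*Proof.* Write $\Delta(\vartheta_k'Ms_k)=(\Delta\vartheta_k)'Ms_k+\vartheta_{k+1}'M\Delta s_k$, and note that $\vartheta_{k+1}=\theta_k+O(a_k(1+\|s_k\|))$. By (11) and (12), this increment equals
$$
\theta_k'MH\theta_k-a_ks_k'Ms_k+\theta_k'M\xi_{k+1}-(N_{k+1}d_k)'Ms_k
+O\Big(e_k(\|\theta_k\|^2+t_k)+a_k(1+\|s_k\|)+\delta_k\frac{\|s_k\|^2}k\Big).
$$
We show that every term after the first two sums to $O(1)+o(L_K+T_K)$.

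For the first remainder this holds because $e_k\to0$. The second sums to $O(1+\sqrt{T_K})$, because $\sum a_k<\infty$. For the third, use (13) together with $\sum\delta_k<\infty$ and $\sum\delta_k\ln k\le C\sum a_k<\infty$.

The martingale $\sum\theta_k'M\xi_{k+1}$ is $O(1+L_K^{2/3})$ by (M2). The increments of the other martingale have conditional variance $O(a_k^2+t_k^2)$. By (13), $t_k=O(1+\beta_kL_k)$, and hence $t_k^2=O(t_k+\beta_k^2L_k^2)$. Therefore
$$
\sum_k\frac{a_k^2+t_k^2}{(1+L_k+T_{k+1})^2}\le C\sum_k\beta_k^2+C\sum_k\frac{t_k}{(1+T_{k+1})^2}<\infty .
$$
The denominators are non-decreasing and $\mathcal F_k$-measurable. So (M2) and Kronecker's lemma give the required bound.

Finally, $(\vartheta_K-\theta_K)'Ms_K=O(a_K+t_K)=O(1)+o(L_K)$. ∎

The next lemma says that the noise keeps $s_k$ away from zero for much of the time, however the step-sizes are adapted.

**Lemma A.5.** *W.p.1 on $\mathcal C$, $B_K=O\big((1+L_K)(1+T_K)^2\big)$.*

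*Proof.* Let $y_k$ be the first coordinate of $s_k$. Put $\epsilon=\Sigma_{11}/2$ and $f_k(y)=\epsilon ky^2/(\epsilon k+y^2)$. Then
$$0\le f_k\le\epsilon k,\qquad f_{k+1}\ge f_k,\qquad|\partial f_k(y)|\le2|y|,\qquad \partial^2f_k(y)\ge2-\frac{12y^2}{\epsilon k}.$$
Since $\Delta y_k$ is bounded, Taylor's formula gives
$$
f_{k+1}(y_{k+1})-f_k(y_k)\ge \partial f_k(y_k)\Delta y_k+(\Delta y_k)^2-C(1+y_k^2)/k .
$$
Multiply by $\beta_k$ and sum over $k<K$. As $\beta_k$ is non-increasing, summation by parts bounds the left side by $\epsilon(B_K+\beta_1)$. Summation by parts, (11) and Lemma A.2 also give $\sum_{k<K}\beta_k(\Delta y_k)^2\sim2\epsilon B_K$. The last term sums to $O(1+T_K)$.

Since $k\beta_k\le B_K$ for $k<K$, we have $\sum_{k<K}\beta_k^2y_k^2\le B_KT_K$. By (11), $\Delta y_k$ is a bounded martingale difference plus $O(\|\theta_k\|+\beta_k)$. Bound the martingale part of $\sum\beta_k\,\partial f_k(y_k)\Delta y_k$ by (M2), and the rest by Cauchy–Schwarz. This yields
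$$
B_K=O\Big(1+T_K+(B_KT_K)^{2/3}+\sqrt{B_KT_K(1+L_K)}\Big).
$$
Young's inequality gives the claim. ∎

### C. Proof of Theorem III.1

We first prove the following claim.

*Let $\mathbf P(\mathcal E)>0$, and suppose that $L_K\le K^{o(1)}$ on $\mathcal E$. Then for each $\epsilon>0$ there is an $m$ such that*
$$
\liminf_K\frac{\mathbf E[L_{K+1}|\mathcal E]}{J_K}\ge\frac{\sigma^2-\epsilon}{|\zeta|^2},\tag{16}
$$
*where $J_K$ is as in Lemma IV.1 with $\alpha_k=\zeta a_k$.*

*Step 1: a priori bounds.* We have $\|\Delta\theta_k\|=O(k^{-1/2})$. If $\theta_k$ did not tend to zero, $L_{2k}$ would be at least $\sqrt k/C$ infinitely often. So $\mathcal E\subset\mathcal C$.

On $\mathcal E$, (13) gives $\|s_k\|\le k^{1/2+o(1)}$. Each interval $[K,2K)$ contains a $k$ with $\|\theta_k\|^2\le L_{2K}/K$. Applying (15) at that $k$ gives $T_K\le K^{o(1)}$. Lemma A.5 then gives $k\beta_k\le B_{k+1}\le k^{o(1)}$. By (11), $\|d_k\|\le k^{-3/2+o(1)}$, so (10) applies.

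*Step 2: reduction to the linear model.* Define
$$\tilde\theta_k=\vartheta_k+\sum_{j\ge k}(\Delta\vartheta_j+a_js_j).$$
By (10), (12) and $\sum_{j\ge k}\delta_j=\beta_k$, the series converges and $\|\tilde\theta_k-\theta_k\|\le k^{-1+o(1)}$. Also $\Delta\tilde\theta_k=-a_ks_k$.

Put $X_k=\zeta v'\theta_k$, $\tilde X_k=\zeta v'\tilde\theta_k$, $Y_k=v's_k$ and $\chi_k=v'\xi_k$. By (11), the pair $(\tilde X_k,Y_k)$ solves (4) exactly with inputs $\chi_k+f_k$, where $|f_k|\le k^{-1+o(1)}$. Choose $\mathcal E'\subset\mathcal E$, with probability as close to $\mathbf P(\mathcal E)$ as desired, on which
$$
|\tilde X_k-X_k|+|f_k|\le Ck^{-0.9}\quad\text{for all }k,\tag{17}
$$
with $C$ deterministic.

Fix $m$, and regard sequences as vectors indexed by $m<k\le K$. Let $G$ be the deterministic matrix that maps the inputs of (4) to its first component, from the zero initial state. Its squared Frobenius norm is $J_K$. Let $X^\circ$ and $p$ be the first components of the zero-input solutions that start at time $m$ from $(X_m,Y_m)$ and from $(1,0)$. By linearity,
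$$
\tilde X=X^\circ+(\tilde X_m-X_m)\,p+G(\chi+f).\tag{18}
$$
The vector $X^\circ$ is $\mathcal F_m$-measurable.

*Step 3: a bound on $p$.* Since $\sum_m\beta_{3m}=\infty$, infinitely many $m$ satisfy $\beta_{3m}\ge m^{-5/4}$. Take such an $m$. For $k\ge m$, put
$$\hat Y_k=c_m\max\{0,\min\{k-m,3m-k\}\},\qquad\hat X_k=1-\sum_{m\le j<k}\alpha_j\hat Y_j,$$
where $c_m\in\mathbb C$ is chosen so that $\sum_j\alpha_j\hat Y_j=1$. Then $|c_m|\le(|\zeta|a_{3m}m^2)^{-1}\le Cm^{1/4}$. Also $0\le\hat X_k\le1$, and $\hat X_k=0$ for $k\ge3m$.

This pair starts from $(1,0)$ and solves (4) with inputs $\hat\chi_{k+1}=\Delta\hat Y_k-\hat X_{k+1}$. These have norm at most $Cm^{3/4}$. Since $\hat X=p+G\hat\chi$, we get $\|p\|\le Cm^{3/4}(1+\sqrt{J_K})$.

*Step 4: conclusion.* By (17) and (18), on $\mathcal E'$,
$$
\|X-X^\circ-G\chi\|\le Cm^{-0.1}(1+\sqrt{J_K}),
$$
with $C$ independent of $m$ and $K$. Apply Lemma A.3 on $\mathcal E'$ with $Z=G\chi/\sqrt{J_K}$ and $Z^\circ=X^\circ/\sqrt{J_K}$, and recall that $J_K\to\infty$. By Minkowski's inequality, $\liminf_K\mathbf E[\|X\|^2;\mathcal E']/J_K$ is at least $\sigma^2\mathbf P(\mathcal E')-o(1)$ as $m\to\infty$ through the values of Step 3. Since $\|X\|^2\le|\zeta|^2L_{K+1}$, this proves (16).

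*Part (a).* We may assume that $\mathbf E[L_K;\mathcal E]=O(\ln^2K)$. Then $\sum_jj^{-4}L_{2^j}<\infty$ w.p.1 on $\mathcal E$, so $L_K=O(\ln^4K)$ there. Now (16) and Lemma IV.1 give the bound in mean.

If the almost sure bound failed, there would be $c'<\sigma^2/(4|\zeta|^2)$ and $K_0$ for which the event $\{L_K\le c'\ln^2K\text{ for all }K\ge K_0\}$ has positive probability. This contradicts the bound in mean.

*Part (b).* Let $\phi=\arg\zeta$. Suppose that $L_K\le K^{o(1)}$ with positive probability. Then on some sub-event of positive probability, $L_K\le CK^{(\sin^2\phi)/2}$ with $C$ deterministic. This contradicts (16) and the second claim of Lemma IV.1.

*Part (c).* Consider a path in $\mathcal C$ on which (11) and (13) hold, and suppose that $\|\theta_k\|=O(k^{-\epsilon})$ for some $0<\epsilon<1/2$. For $\iota>0$, put
$$w^0_k=k^{-1/2}\ln^{1/3}(k+1),\qquad w_k=w_k^0+\iota k^{-\epsilon},\qquad \Theta=\sup_k\|\theta_k\|/w_k<\infty.$$
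We have $\sum_{j\le k}w_j\le Ckw_k$ and $\sum_{j\ge k}w_j/j\le Cw_k$, where here and below $C$ does not depend on $\iota$. By (13), $1+\|s_j\|\le C(1+\Theta)jw_j$. Hence, for large $k$,
$$
\|\theta_k\|\le C\sum_{j\ge k}a_j(1+\|s_j\|)\le C(1+\Theta)\,w_k\sup_{j\ge k}j\beta_j .
$$
Choose $m$, independent of $\iota$, so that the right side is at most $(1+\Theta)w_k/2$ for $k\ge m$. Then $\Theta\le\max\{1,\max_{k<m}\|\theta_k\|/w^0_k\}$. Letting $\iota\to0$ gives $\|\theta_k\|=O(w^0_k)$, so $L_K=O(\ln^{5/3}K)$. By (a), such paths form a null set. ∎

### D. Proof of Theorem III.2

We argue w.p.1 on $\mathcal C$. Put $\kappa=\sin\phi$.

*Step 1: $L_k\to\infty$.* Suppose that $L_k$ is bounded. Then $\|s_k\|^2=O(k\ln\ln k)$ by (13). As $\sum\|\theta_k\|^2<\infty$, this forces $\liminf_k\|\theta_k\|\|s_k\|=0$. By (15), the non-decreasing sequence $T_k$ is bounded. By Lemma A.5, so is $B_k$, which contradicts admissibility.

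*Step 2: the angular momentum.* Let $v\neq0$ satisfy $v'H=\zeta v'$ with $\zeta=|\zeta|e^{\mathrm i\phi}$. As $\zeta$ is not real, $\theta\mapsto v'\theta$ is a real-linear bijection from $\mathbb R^2$ to $\mathbb C$. Put
$$X_k=\zeta v'\theta_k,\qquad Y_k=v's_k,\qquad \ell_k=\sum_{j<k}|X_j|^2.$$
Then $|X_k|$, $|Y_k|$ and $\ell_k$ are within constant factors of $\|\theta_k\|$, $\|s_k\|$ and $L_k$.

Apply (14) to the antisymmetric form $\theta'Ms=|\zeta|\operatorname{Im}(\overline{v'\theta}\;v's)$, and bound $T_k$ by (15). This gives
$$
\operatorname{Im}(e^{\mathrm i\phi}\bar X_kY_k)=\kappa\ell_k+o(\ell_k+|X_k||Y_k|).\tag{19}
$$
So $|X_k||Y_k|\ge\kappa\ell_k/2$ for large $k$. Together with (13), this gives $\Delta\ell_k\ge1/(Ck\ln\ln k)$, and hence $\ln\ln k=o(\ell_k)$.

Put $p_k=\sqrt k\,X_k$ and $w_k=k^{-1/2}\sum_{j<k}X_j$. Then $|w_k|^2\le\ell_k$, and (13) now gives $Y_k/\sqrt k=w_k+o(\sqrt{\ell_k})$. Thus (19) becomes
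$$
\operatorname{Im}(e^{\mathrm i\phi}\bar p_kw_k)=\kappa\ell_k+o(\ell_k+|p_k|^2).\tag{20}
$$

*Step 3: growth.* Let $\Lambda_k=\ell_k-|w_k|^2/2$, so that $\ell_k/2\le\Lambda_k\le\ell_k$. Direct expansion gives
$$(k+1)\Delta|w_k|^2=2\operatorname{Re}(\bar p_kw_k)+|X_k|^2-|w_k|^2.$$
Let $\upsilon=(1-\mathrm ie^{\mathrm i\phi})/2$, so that $|\upsilon|^2=(1+\kappa)/2$. Then
$$
\begin{aligned}
(k+1)\Delta\Lambda_k&\ge|p_k|^2-\operatorname{Re}(\bar p_kw_k)+\tfrac12|w_k|^2\\
&=|p_k-\upsilon w_k|^2+\operatorname{Im}(e^{\mathrm i\phi}\bar p_kw_k)-\tfrac\kappa2|w_k|^2\\
&=|p_k-\upsilon w_k|^2+\kappa\Lambda_k+o(\ell_k+|p_k|^2),
\end{aligned}
$$
where the last line uses (20). Since $|p_k|^2\le2|p_k-\upsilon w_k|^2+2\ell_k$, the right side is at least $(\kappa-o(1))\Lambda_k$. Therefore $\Lambda_K\ge K^{\kappa-o(1)}$, and the same bound holds for $L_K$. ∎

### E. Proof of Theorem III.3

Put
$$
Z_k=\begin{pmatrix}\vartheta_k\\ b_k+\gamma_kV_k\end{pmatrix},\qquad M=\begin{pmatrix}0&-cI\\ \nu H&-\nu I\end{pmatrix},\qquad\Xi_{k+1}=\begin{pmatrix}-kN_{k+1}d_k\\ \nu\xi_{k+1}\end{pmatrix}.
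$$
Then $Z_k=(\theta_k,b_{k-1})+O(1/k)$. The $\Xi_k$ are martingale differences, bounded uniformly in $\theta_1$ and $k_0$. The eigenvalues of $M$ are the roots of (3).

Write $t^M=e^{M\ln t}$, so that $I+M/j=((j+1)/j)^M+O(j^{-2})$. Suppose that $m\ge k_0$ and $e_j\le e^*$ for $m\le j\le k$. Then (1), (6) and (8) give
$$
Z_k=\Big(\frac km\Big)^MZ_m+\sum_{j=m}^{k-1}\Big(\frac k{j+1}\Big)^M\Big[\frac{\Xi_{j+1}}j+O\Big(\frac{e_j\|Z_j\|}j+\frac1{j^2}\Big)\Big],\tag{21}
$$
with deterministic constants.

*The rate in (a).* Fix $0<\rho_1<\rho_2<\min\{\rho,1/2\}$, so that $\|t^M\|\le Ct^{-\rho_2}$ for $t\ge1$. By (M1) and the Borel–Cantelli lemma, the martingale term in (21) is $O(k^{-\rho_2}\sqrt{\ln k})$ w.p.1. Thus $\Theta_K=\max_{m\le k\le K}k^{\rho_1}\|Z_k\|$ satisfies
$$\Theta_K\le O(1)+C\,\Theta_K\sup_{j\ge m}e_j,$$
with $C$ deterministic and independent of $m$. Hence $Z_k=O(k^{-\rho_1})$ whenever $\limsup_k e_k$ is below a fixed positive constant. This is the case on $\mathcal C$.

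*The probability in (a).* Given $\epsilon>0$, (M1) provides $C_0$, independent of $\theta_1$ and $k_0$, such that the following event has probability at least $1-\epsilon$: both $W_k$ and $\|\sum_{j\le k}\Xi_j\|$ are at most $C_0k^{2/3}$ for all $k$. Work on this event, and put $\iota=\|\theta_1\|+k_0^{-1/3}$.

By (7), $e_k\le C(\max_{j\le k}\|\theta_j\|+k^{-1/3})$. Lemma A.1(iii) and the bound $\|d_k\|\le D\beta_k$ give $\|d_k\|\le C\beta_ke_k$. As $\sum_{k\le k_0}\beta_k=c$, Gronwall's inequality gives $\max_{k\le k_0}\|\theta_k\|\le C\iota$ and $\|Z_{k_0}\|\le C\iota$.

Let $Z^*_K=\max_{k_0\le k\le K}\|Z_k\|$. Then $e_k\le C(\iota+Z^*_K)$ for $k_0\le k\le K+1$. In (21) with $m=k_0$, summation by parts bounds the martingale term by $Ck_0^{-1/3}$. So, as long as $\iota+Z_K^*$ is small,
$$Z^*_{K+1}\le C\iota+C(\iota+Z^*_K)Z^*_K.$$
For small $\iota$, induction gives $Z^*_K\le2C\iota$ for all $K$. Then $\limsup_k e_k=O(\iota)$, and the preceding rate argument gives $\theta_k\to0$.

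*Parts (b) and (c).* In both cases $\|t^M\|\le Ct^{-1/2}$ for $t\ge1$. In (c) this holds because $M$ has the simple eigenvalues $(-1\pm\mathrm i)/2$.

On $\mathcal C$, we have shown that $\|Z_k\|\le k^{-1/2+o(1)}$, so (10) applies. The remainders in (21) contribute $O(k^{-1/2})$. So do the terms $N_{j+1}d_j$, by (10) and summation by parts. Hence, w.p.1 on $\mathcal C$,
$$
\theta_k=\sum_{j=2}^k\big[(k/j)^M\big]_{12}\,\frac{\nu\xi_j}j+O(k^{-1/2}),\tag{22}
$$
where the subscript denotes the upper right block. Let $\mathcal C_N$ be the part of $\mathcal C$ on which the remainder in (22) has norm at most $Nk^{-1/2}$ for all $k$.

If $\rho>1/2$, take $1/2<\rho_3<\rho$. The sum in (22) has second moment at most $C\sum_{j\le k}(j/k)^{2\rho_3}j^{-2}=O(1/k)$. This proves (b).

In case (c), $[t^M]_{12}=-H^{-1}t^{-1/2}\sin(\frac12\ln t)$. Therefore, on $\mathcal C_N$,
$$
\sqrt k\,\theta_k=-\frac1H\sum_{j=2}^k\frac{\sin(\frac12\ln(k/j))}{\sqrt j}\,\xi_j+O(N).
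$$
The squared coefficients inside the sum add up to $\frac12\ln k+O(1)$, and any fixed number of initial terms contributes $O(1)$. Lemma A.3 gives
$$
\mathbf E[\theta_k^2;\mathcal C_N]=\Big(\frac{\Sigma\,\mathbf P(\mathcal C_N)}{2H^2}+o(1)\Big)\frac{\ln k}k .
$$
Summing over $k<K$ proves (c). ∎
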